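\documentclass[USenglish]{lipics-v2021}
\nolinenumbers
\newcommand{\RE}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hilb}{d^H_\Omega}
\DeclareMathOperator{\interior}{int}

\title{A Short Proof for Large-Margin Classification in Hilbert Metrics}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Large-Margin Classification in Hilbert Metrics}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computational geometry}
\keywords{Hilbert metric, maximum margin, linear programming}

\begin{document}
\maketitle

\begin{abstract}
When data are confined to a convex polytope, the Hilbert metric gives a natural measure of how well a hyperplane separates two classes. Acharya, Gezalyan, and Mount showed that the best margin can be achieved up to an additive error $\eps$ in time polynomial in the input length and $\log(1/\eps)$. Their proof constructs the facets of a Hilbert ball around each point and then separates these balls. We give a shorter proof in which no ball is constructed. It rests on one identity, which expresses the distance from a point to a hyperplane through a ratio of two nonnegative combinations of the polytope's own inequalities. For a polytope with $m$ facets, the resulting linear programs have $2m$ variables per point instead of $m(m-1)$.
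\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{binary classifier} learns from a set $P^+$ of positive examples and a set $P^-$ of negative examples how to label further points of $\RE^d$. The \emph{support vector machine} (SVM) uses a separating hyperplane for this purpose, chosen to maximize the \emph{margin}, which is its distance to the nearest example~\cite{CV95}.

The choice of distance matters. Data such as probability vectors live in a convex body, and a small Euclidean displacement near the boundary can represent a large change. The Hilbert metric of the body (see Section~\ref{sec:prelim}) reflects this by placing the boundary infinitely far away. For a ball it gives hyperbolic space. We are concerned with polytopes given by their bounding hyperplanes, with the dimension being part of the input.

\subsection{Related Work}

Cho et al.~\cite{CDPB19} formulated a hyperbolic SVM as a nonconvex optimization problem. For polytopes, Acharya et al.~\cite{AGV25} gave an algorithm whose cost can be exponential in the dimension. Acharya, Gezalyan, and Mount~\cite{AGM26} obtained the polynomial bound in Theorem~\ref{thm:main} below, and theirs is the only earlier proof we know. To test a margin $r$, they describe the Hilbert ball of radius $r$ about each point by $m(m-1)$ inequalities, compute these inequalities, and dualize the condition that the ball lies on the correct side of a hyperplane. They then search over rational approximations of $e^{2r}$.

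We keep their outer plan, a binary search over linear programs (LPs) with one block of multipliers per point. Such a search is also the textbook method for generalized linear-fractional programs~\cite[Sections~4.2.5 and~4.3.2]{BV04}. Our starting point, like theirs, is Birkhoff's description of the metric~\cite{Bir57,LN14}. Our distance identity has several relatives. In the plane, nearest points on a line are classically characterized by two supporting lines concurrent with it~\cite{BK53}. Arya and Mount~\cite[Lemma~3.2]{AM26} use a minimax theorem to certify the Hilbert distance from a point to a convex hull by two nonnegative affine functions. Writing a vector as a difference of two elements of a cone underlies the base norms that Reeb, Kastoryano, and Wolf~\cite{RKW11} relate to the Hilbert metric. Our proof does not invoke these results.

\subsection{Our Contributions}

We give a simpler proof of the main theorem of~\cite{AGM26}. A \emph{$B$-bit rational} is a quotient of two integers of at most $B$ bits each.

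\begin{theorem}\label{thm:main}
Let $\Omega\subset\RE^d$ be a polytope given by $m$ bounding hyperplanes, and let $P^+,P^-\subset\interior(\Omega)$ be linearly separable sets with $n$ points in all. Suppose that every input coefficient and coordinate is a $B$-bit rational. Given $0<\eps<1$, one can find in time $\mathrm{poly}(n,m,d,B,\log(1/\eps))$ a separating hyperplane whose Hilbert margin is at least the optimum minus $\eps$.
\end{theorem}

The proof comes down to the following identity (Lemma~\ref{lem:dist}). If an affine function $h$ is positive at $p\in\interior(\Omega)$ and its zero set $K$ meets $\interior(\Omega)$, then
\[
  \hilb(p,K) ~=~ \frac12\,\ln\,\max_{h=u-v}\,\frac{u(p)}{v(p)},
\]
where $u$ and $v$ range over nonnegative combinations of the $m$ affine functions defining $\Omega$. For fixed $t$, the conditions $h=u-v$ and $u(p)>t\,v(p)$ are linear in $(h,u,v)$, so the margin test can be written down directly from the input.

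This replaces the facet description of the balls, the procedure for constructing them, and the reduction to separating two families of balls. Since we search over $t$ itself, all arithmetic is exact and no exponential has to be rounded. We also need no normalization of the hyperplane's normal vector.

\section{Mathematical Preliminaries}\label{sec:prelim}

We append a last coordinate $1$ to every point of $\RE^d$. Points are thus column vectors in $\RE^{d+1}$, an affine function is a row vector $h$, and its value at $p$ is $hp$. Vector inequalities are read coordinatewise. Let $F$ be the $m\times(d+1)$ matrix whose rows $f_1,\dots,f_m$ give the bounding hyperplanes of $\Omega$. A point $p$ lies in $\Omega$ when $Fp\ge0$, and in $\interior(\Omega)$ when $Fp>0$. As in~\cite{AGM26}, $\Omega$ is bounded and has nonempty interior.

We use just two outside results, both standard~\cite{Sch86}.
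\begin{description}
\item[LP duality.] If an LP is feasible and bounded, then it and its dual both attain their optima, and the two optimal values agree.
\item[LP solving~\cite{Kha79}.] Given a rational system of linear equations and nonstrict inequalities, one can find a rational solution, or determine that there is no real solution, in time polynomial in the binary length of the system.
\end{description}

\subsection{Hilbert Geometry}

For distinct $p,q\in\interior(\Omega)$, let the line through them meet the boundary at $p'$ and $q'$, in the order $p',p,q,q'$. Their \emph{cross ratio} and \emph{Hilbert distance} are
\begin{equation}\label{eq:def}
  R(p,q) ~=~ \frac{\|q-p'\|}{\|p-p'\|}\cdot\frac{\|p-q'\|}{\|q-q'\|}
  \qquad\text{and}\qquad
  \hilb(p,q) ~=~ \frac12\ln R(p,q),
\end{equation}
and we set $R(p,p)=1$. Both factors of $R(p,q)$ exceed $1$, and both grow as $q$ moves along the line away from $p$. For a hyperplane $K$, let $R(p,K)$ and $\hilb(p,K)$ denote the infima of these quantities over $q\in K\cap\interior(\Omega)$.

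\subsection{Birkhoff's Formulation and Distances to Hyperplanes}

We first prove the form of Birkhoff's description that we need.

\begin{proposition}[Birkhoff]\label{prop:birkhoff}
Let $p\in\interior(\Omega)$ and $t\in\RE$. Up to positive scaling, the solutions $x\in\RE^{d+1}$ of
\[
  Fp ~\le~ Fx ~\le~ t\,Fp
\]
are exactly the points $q\in\interior(\Omega)$ with $R(p,q)\le t$.
\end{proposition}

\begin{proof}
Given $q\in\interior(\Omega)$, let $\alpha$ and $\beta$ be the least and greatest of the ratios $\rho_j=(f_jq)/(f_jp)$. The point $p+s(q-p)$ lies in $\Omega$ exactly when $1+s(\rho_j-1)\ge0$ for all $j$. If $q\ne p$, boundedness therefore forces $\alpha<1<\beta$, and $p'$ and $q'$ occur at $s=-1/(\beta-1)$ and $s=1/(1-\alpha)$. The two factors in Eq.~\eqref{eq:def} are then $\beta$ and $1/\alpha$, so
\begin{equation}\label{eq:ratio}
  R(p,q) ~=~ \beta/\alpha.
\end{equation}
This also holds for $q=p$. For $x=\lambda q$ with $\lambda>0$, the system says that $1\le\lambda\alpha$ and $\lambda\beta\le t$. Such a $\lambda$ exists if and only if $\beta/\alpha\le t$.

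Finally, every solution $x$ has the form $\lambda q$. Indeed $Fx>0$, so it suffices to check that $x_{d+1}>0$. Otherwise, $z=x-x_{d+1}\,p$ would satisfy $z_{d+1}=0$ and $Fz>0$, and $\Omega$ would contain the ray from $p$ in direction $z$.
\end{proof}

Now let $K$ be a hyperplane that meets $\interior(\Omega)$, given as the zero set of an affine function $h$ with $hp>0$. The equation $hx=0$ is unaffected by scaling $x$. By Proposition~\ref{prop:birkhoff}, $R(p,K)$ is therefore the value of the feasible and bounded LP
\begin{equation}\label{eq:primal}
  \min_{x,\,t}\ \{\, t ~:~ Fp\le Fx\le t\,Fp,\ \ hx=0 \,\}.
\end{equation}
The minimum is attained and $p\notin K$, so $R(p,K)>1$. Assign row vectors $a,b\in\RE^m$ as multipliers to the two groups of inequalities, and $\mu\in\RE$ to the equation. LP duality gives
\begin{equation}\label{eq:dual}
  R(p,K) ~=~ \max_{a,\,b,\,\mu}\ \{\, aFp ~:~ bFp=1,\ \ (a-b)F=\mu h,\ \ a,b\ge0 \,\}.
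\end{equation}

Call a pair $a,b\ge0$ with $(a-b)F=h$ a \emph{splitting} of $h$. An optimal solution of~\eqref{eq:dual} has $\mu\,hp=aFp-bFp=R(p,K)-1>0$, so $\mu>0$. Dividing it by $\mu$ yields a splitting whose ratio $(aFp)/(bFp)$ equals $R(p,K)$.

Conversely, every splitting has $b\ne0$, since otherwise the nonzero function $h=aF$ would be positive throughout $\interior(\Omega)$. Hence $bFp>0$. Dividing $(a,b,1)$ by $bFp$ gives a feasible solution of~\eqref{eq:dual}, so the ratio of the splitting is at most $R(p,K)$. We have proved our identity.

\begin{lemma}[Distance to a Hyperplane]\label{lem:dist}
Let $p\in\interior(\Omega)$, and let $h$ be an affine function with $hp>0$ whose zero set $K$ meets $\interior(\Omega)$. Then
\[
  R(p,K) ~=~ \max\left\{\frac{aFp}{bFp} ~:~ (a-b)F=h,\ \ a,b\ge0\right\} ~>~ 1,
\]
and all the denominators that occur are positive.
\end{lemma}

\section{Hilbert SVM}\label{sec:svm}

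We now prove Theorem~\ref{thm:main}. Let $p_1,\dots,p_n$ be the input points, with labels $y_i=1$ on $P^+$ and $y_i=-1$ on $P^-$. We may assume that neither class is empty, since otherwise a bounding hyperplane of $\Omega$ has infinite margin. A \emph{separator} is an affine function $h$ with $y_i\,hp_i>0$ for all $i$. If $K$ is its zero set, then its margin is
\[
  \min_i\,\hilb(p_i,K) ~=~ \frac12\ln R(h),
  \qquad\text{where}\quad R(h) ~:=~ \min_i R(p_i,K).
\]
Let $\gamma$ be the supremum of the margins of all separators.

\subsection{Overall Algorithm}\label{sec:overall}

Fix any $p_+\in P^+$ and $p_-\in P^-$, and compute the rational number $T=R(p_+,p_-)$ from Eq.~\eqref{eq:ratio}. Every separator $h$ vanishes at some point $q$ between $p_+$ and $p_-$. Since $q\in\interior(\Omega)$, Lemma~\ref{lem:dist} applies to $p_i$ and $y_ih$ for every $i$. Together with $R(p_+,q)\le R(p_+,p_-)$, this gives
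\[
  1 ~<~ R(h) ~\le~ T.
\]

Section~\ref{sec:lp} provides a test that, for a rational $t\ge1$, returns a separator with $R(h)>t$ if one exists, and fails otherwise. The test succeeds at $t_0=1$ and fails at $t_1=T$. We test the midpoint of $[t_0,t_1]$, and let it replace $t_0$ on success and $t_1$ on failure. After $k=\lceil\log_2(T/\eps)\rceil$ such rounds we have $t_1-t_0\le\eps$, and we output the separator $h$ that the test returns at $t_0$. The failure at $t_1$ means that $\gamma\le\frac12\ln t_1$. Since $t_0\ge1$,
\begin{equation}\label{eq:error}
  \gamma-\frac12\ln R(h) ~\le~ \frac12\ln\frac{t_1}{t_0} ~\le~ \frac{t_1-t_0}{2t_0} ~<~ \eps.
\end{equation}

\subsection{LP-feasibility}\label{sec:lp}

The test solves the following linear system in the row vectors $h\in\RE^{d+1}$ and $a_i,b_i\in\RE^m$:
\begin{equation}\label{eq:test}
  (a_i-b_i)F=y_ih,\qquad (a_i-t\,b_i)Fp_i\ge1,\qquad a_i,b_i\ge0
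  \qquad(i=1,\dots,n).
\end{equation}
Consider any solution. Since $t\ge1$, we have $y_i\,hp_i=(a_i-b_i)Fp_i\ge1$, so $h$ is a separator. Each $(a_i,b_i)$ is a splitting of $y_ih$ whose ratio at $p_i$ exceeds $t$, so $R(h)>t$ by Lemma~\ref{lem:dist}.

Conversely, let $h$ be a separator with $R(h)>t$. For each $i$, Lemma~\ref{lem:dist} supplies a splitting of $y_ih$ with $(a_i-t\,b_i)Fp_i>0$. Dividing $h$ and all the $a_i,b_i$ by the least of these $n$ positive numbers gives a solution. This establishes the correctness of the test.

\begin{lemma}[Margin Test]\label{lem:test}
For $t\ge1$, system~\eqref{eq:test} is feasible if and only if some separator has $R(h)>t$. The vector $h$ of any solution is such a separator.
\end{lemma}

\subsection{Complexity Analysis}

Each $f_jp_i$ is a sum of $d+1$ products of two $B$-bit rationals, so it has $O(dB)$ bits. The same holds for $T$, which is formed from four such numbers. Hence $k=O(dB+\log(1/\eps))$. Every tested value is $1+\ell\,(T-1)/2^k$ for an integer $0\le\ell\le2^k$, so every coefficient of~\eqref{eq:test} has $O(dB+\log(1/\eps))$ bits. The system has $2nm+d+1$ variables and $n(2m+d+2)$ constraints. Each of the $k+1$ tests therefore takes time polynomial in $n$, $m$, $d$, $B$, and $\log(1/\eps)$. With Eq.~\eqref{eq:error}, this completes the proof of Theorem~\ref{thm:main}.

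\section{Extensions}

We close with two variations, neither of which is needed for Theorem~\ref{thm:main}.

\subsection{Fewer Feasibility Tests}

A preliminary binary search over the integers $0\le\ell\le\lceil\log_2T\rceil$ finds an $\ell$ such that the test succeeds at $2^\ell$ and fails at $2^{\ell+1}$. Starting from this interval, $\lceil\log_2(1/\eps)\rceil$ rounds give $t_1-t_0\le\eps\,t_0$, which is all that Eq.~\eqref{eq:error} requires. The number of tests drops to $O(1+\log(dB/\eps))$.

\subsection{The Funk Metric}

The Funk distance from $p$ to $q$, also treated in~\cite{AGM26}, is the logarithm of the second factor in Eq.~\eqref{eq:def}, which equals $1/\alpha$. To maximize the margin measured from the points to the hyperplane, let $R$ denote this factor alone, and replace $Fx\le t\,Fp$ in~\eqref{eq:primal} by $x_{d+1}\le t$. For $x=\lambda q$, the inequalities now say $1/\alpha\le\lambda\le t$, so the LP again has value $R(p,K)$. The rest of the argument applies with each $b$ a scalar, $bF$ replaced by the constant function $b$, and $\frac12\ln$ replaced by $\ln$.

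\end{document}
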